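# A LIKELIHOOD RATIO BOUND FOR SEQUENTIAL IMPUTATION AND GIBBS SAMPLING IN DIRICHLET PROCESS MIXTURES

Claude

*Autonomous unpublished manuscript*

We consider the cost of computing the posterior of a Dirichlet process mixture from an arbitrary data set of size $n$. We assume only that each observation has a bounded likelihood function with positive prior mean. Let $B(c)$ be the nonparametric maximum of the likelihood divided by the predictive density of the data under a Dirichlet process of weight $c$. We show that $O(B(c))$ sequential imputations give any fixed accuracy when the observations are processed in a uniformly random order. The same argument shows that the random scan Gibbs samplers of Escobar and MacEachern have relaxation time $O(n^{c+8}B(c/n))$. The constants may depend on $c$, but not on the kernel, the dimension, the shape of the prior or the data. For binomial data with a bounded number of trials and a beta prior shape, both methods therefore have polynomial cost on every data set. For normal location mixtures in a fixed dimension, with a normal prior shape and observations of magnitude $O(\sqrt{\log n})$, the cost is quasi-polynomial. We also give lower bounds for sequential imputation. In particular, sorted binomial data can require exponentially many imputations.

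*Key words and phrases.* Dirichlet process, Gibbs sampler, importance sampling, nonparametric maximum likelihood, random permutation, spectral gap.

## 1. Introduction

In a nonparametric hierarchical model, an unknown distribution $F$ produces independent latent values $\zeta_1,\dots,\zeta_n$, and each $\zeta_j$ produces an observation $y_j$. Following Ferguson (1973) and Lo (1984), we give $F$ the Dirichlet process prior $\mathscr D(cH)$, with weight $c>0$ and shape $H$, a probability measure on a standard Borel space. Let $k_j(x)$ be the likelihood of $y_j$ when $\zeta_j=x$. For any distribution $G$, put

$$f_j(G)=\int k_j\,dG,\qquad L(G)=\prod_{j=1}^n f_j(G).$$

Our standing assumptions are that $n\ge2$, $k_j^*=\sup_x k_j(x)<\infty$ and $f_j(H)>0$. Binomial, normal and censored observations are examples. Unless we say otherwise, the data $\mathbf y$ are fixed and need not fit the model.

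Liu (1996) computed the posterior of the binomial model by the sequential imputation method of Kong, Liu and Wong (1994). Although he imputed 320 variables with no resampling, 10,000 runs gave effective sample sizes between 26 and 300. He left two matters open. One was the connection between the Dirichlet process analysis and the nonparametric maximum likelihood estimate (NPMLE) of Laird (1978). The other was the cost of sequential imputation and of Gibbs sampling, which he could compare only when there are no data.

Sequential imputation has since been collapsed [MacEachern, Clyde and Liu (1999)], combined with resampling [Fearnhead (2004), Carvalho, Lopes, Polson and Taddy (2010)] and extended to nested processes [Donald and Swanson (2025)]. Its reliability for large $n$ has been questioned, because early imputations are never revised [Chopin et al. (2010)]. The general theory of Chopin (2004), Cérou, Del Moral and Guyader (2011) and Chatterjee and Diaconis (2018) expresses the error through quantities that still have to be bounded for each model.

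For the Gibbs samplers of Escobar (1994) and MacEachern (1994), the case without data is well understood [Liu (1996), Khare and Zhou (2009)]. With data, the bounds of Petrone, Roberts and Rosenthal (1999) deteriorate rapidly with $n$, and Tosh and Dasgupta (2014) found exponentially slow examples for finite mixtures. Franzolini and Gaffi (2026) bound the cost of one iteration of a slice sampler. We know of no earlier bound, for either method, that covers general kernels and arbitrary data and is polynomial in Liu's model.

We show that the NPMLE supplies such a bound. Let

$$\hat L=\sup_G L(G),\qquad p_c=\int L(F)\,\mathscr D(cH)(dF),\qquad B(c)=\hat L/p_c\ge1 .$$

Here $p_c$ is the predictive density of the data, which Liu used as the likelihood of $c$. Our main results are the following.

1. In a random order, sequential imputation needs $O(B(c))$ runs for fixed accuracy and fixed $c$. Stopping when the total weight reaches a given multiple of $\hat L$ has a guaranteed error probability (Theorem 1).
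2. Both Gibbs samplers have relaxation time at most $C_c\,n^{c+8}B(c/n)$, where $C_c$ depends only on $c$ (Theorem 3).

Both follow from one inequality about random permutations. They reduce questions about algorithms to a lower bound on a marginal likelihood, a familiar task in Bayesian asymptotics; see, for example, Ascolani (2026).

The number $B(c)$ is also the cost of ideal rejection sampling of $F$ from its prior. Our results are thus guarantees for the algorithms in actual use, and we do not claim a faster algorithm. Such guarantees are not automatic: in an unfavorable order, sequential imputation can take exponential time while $B(c)$ is polynomial.

Section 2 proves two inequalities for prediction in a random order. Section 3 applies them to sequential imputation, resampling and Gibbs sampling. Section 4 treats binomial and normal data and gives lower bounds, whose proofs are in the Appendix.

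## 2. Some results on prediction in a random order

The vectors $(f_1(G),\dots,f_n(G))$ form a bounded convex set. On its closure, the product of the coordinates attains its maximum $\hat L$ at a positive vector $(\hat f_1,\dots,\hat f_n)$. Differentiating along a segment gives the gradient inequality of Lindsay (1983):

$$\sum_{j=1}^n f_j(G)/\hat f_j\le n\qquad\text{for every }G. \tag{1}$$

In particular, $k_j^*\le n\hat f_j$.

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be a uniformly random ordering of $[n]=\{1,\dots,n\}$, and let $S_t=\{\sigma_1,\dots,\sigma_t\}$. Write $(c)_n=c(c+1)\cdots(c+n-1)$ and

$$\kappa(c)=\{(c+n)^n/(c)_n\}^{1/(n+1)}.$$

This constant is at least 1 and decreases in $c$. Since $(n+1)^n\le e^n n!$, it is at most $e$ for $c\ge1$ and at most $4c^{-1/(n+1)}$ for $c<1$.

The first lemma concerns rules whose prediction of an observation is hardly lowered by having seen it. In a random order, such a rule seldom beats the NPMLE by much.

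**LEMMA 1 (Reinforced predictions).** *For each $S\subset[n]$, let $G_S$ be a distribution with all $f_j(G_S)>0$. Suppose that*

$$(c+|S|+1)\,f_j(G_{S\cup\{j\}})\ge(c+|S|)\,f_j(G_S)\qquad\text{for }j\notin S. \tag{2}$$

*Then, for $0\le m<n$,*

$$E\Biggl[\Biggl\{\prod_{t=m+1}^n \frac{f_{\sigma_t}(G_{S_{t-1}})}{\hat f_{\sigma_t}}\Biggr\}^{1/2}\Biggr]\le\{2\kappa(c)\}^{1/2}.$$

*When $m=0$, the factor 2 can be omitted.*

PROOF. Put $x_j(S)=f_j(G_S)/\hat f_j$. Let $I_t$ be the average of $x_j(S_t)$ over $j\in S_t$, and $O_t$ its average over $j\notin S_t$. By (1) and the arithmetic–geometric mean inequality,

$$I_t^{\,t}\,O_t^{\,n-t}\le1, \tag{3}$$

where a factor with exponent zero is omitted. Define

$$X_t=x_{\sigma_t}(S_{t-1}),\qquad U_t=\frac{X_t}{O_{t-1}},\qquad V_t=\frac{x_{\sigma_t}(S_t)}{I_t}.$$

We have $X_t=U_tO_{t-1}$ and, by (2), $X_t\le V_tI_t(c+t)/(c+t-1)$. With $\theta_t=t/(n+1)$, it follows that

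$$X_t\le(U_tO_{t-1})^{1-\theta_t}\Bigl(V_tI_t\,\frac{c+t}{c+t-1}\Bigr)^{\theta_t}.$$

Multiply over $t>m$. For each $t>m$, the exponent of $I_t$ is $t/(n+1)$ and that of $O_t$ is $(n-t)/(n+1)$, so (3) removes both. The factors involving $c$ have product at most $\kappa(c)$. There remains

$$O_m^{(n-m)/(n+1)}\le\Bigl(\frac n{n-m}\Bigr)^{(n-m)/n},$$

and the right-hand side is at most $e^{1/e}<2$, and equals 1 if $m=0$. Therefore

$$\prod_{t>m}X_t\le2\kappa(c)\prod_{t>m}U_t^{1-\theta_t}\prod_{t>m}V_t^{\theta_t}.$$

Given $\sigma_1,\dots,\sigma_{t-1}$, the index $\sigma_t$ is uniform outside $S_{t-1}$, so $U_t$ has conditional mean 1. By Jensen's inequality, the first product has mean at most 1.

Now reveal the ordering from its end. The indices $\sigma_{t+1},\dots,\sigma_n$ determine $S_t$ and $V_{t+1},\dots,V_n$. Given them, $\sigma_t$ is uniform on $S_t$, so $V_t$ has conditional mean 1. Hence the second product also has mean at most 1. The Cauchy–Schwarz inequality completes the proof. □

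The use of both directions of time recalls the martingale decomposition of Lyons and Zheng (1988). Random orders were used in the analysis of importance sampling for matchings by Alimohammadi, Diaconis, Roghani and Saberi (2023).

Condition (2) and the square root can both be dropped, at a price that depends on the kernel. Say that the data have *rank at most $A$* if there are nonnegative measurable functions $u_r$ and nonnegative numbers $v_{rj}$ such that

$$k_j(x)\le\sum_{r=1}^A u_r(x)v_{rj}\le k_j(x)+k_j^*/n^2\qquad\text{for all }j\text{ and }x. \tag{4}$$

**LEMMA 2 (Arbitrary predictions).** *Suppose that the data have rank at most $A$, and that the distribution $G_t$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{t-1}$. Then*

$$E\prod_{t=1}^n f_{\sigma_t}(G_t)\le e\binom{n+A-1}{n}\hat L .$$

PROOF. Discard zero terms in (4), and rescale the others so that $\sum_j v_{rj}/\hat f_j=n$. By (1), (4) and $k_j^*\le n\hat f_j$, we have $\sum_r u_r(x)\le1+1/n$. Hence

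$$f_j(G_t)\le(1+1/n)\sum_r g_t(r)v_{rj},$$

where $g_t$ is a subprobability vector determined by $\sigma_1,\dots,\sigma_{t-1}$.

Expand the product as a sum over labelings $j\mapsto r(j)$. Fix a labeling, and let $n_r$ be the number of indices with label $r$. If each $g_t(r(\sigma_t))$ is divided by the number of indices outside $S_{t-1}$ with label $r(\sigma_t)$, the product over $t$ becomes a subprobability on orderings. The divisors always multiply to $\prod_r n_r!$. The required expectation is therefore at most

$$e\sum_{r(\cdot)}\frac{\prod_r n_r!}{n!}\prod_j v_{r(j)j}
=e\binom{n+A-1}{n}\int\prod_j\Bigl(\sum_r g_rv_{rj}\Bigr)\,dg,$$

where $dg$ is the uniform probability on the simplex. By our scaling and the arithmetic–geometric mean inequality, the integrand is at most $\hat L$. □

## 3. The cost of nonparametric Bayesian computation

We write $p$, $B$ and $\kappa$ for $p_c$, $B(c)$ and $\kappa(c)$. The posterior distribution is denoted by $\pi$.

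### 3.1. Sequential imputation

In the *original scheme* of Liu (1996), the missing data are $\mathbf z=(\zeta_1,\dots,\zeta_n)$. Put

$$G_S=\frac{cH+\sum_{i\in S}\delta_{\zeta_i}}{c+|S|}. \tag{5}$$

Step $t$ draws $\zeta_{\sigma_t}$ from the distribution proportional to $k_{\sigma_t}(x)G_{S_{t-1}}(dx)$.

In the *collapsed scheme* of MacEachern, Clyde and Liu (1999), $\mathbf z$ is the partition of $[n]$ into clusters of equal values. (If $H$ has atoms, first attach an independent uniform label to each draw from $H$.) Let $H_D$ be the distribution proportional to $\prod_{i\in D}k_i(x)H(dx)$, and put

$$G_S=\frac{cH+\sum_D|D|H_D}{c+|S|}, \tag{6}$$

where $D$ runs over the cells of the partition restricted to $S$. Step $t$ adds $\sigma_t$ to a cell $D$, or opens a new cell, with probabilities proportional to $|D|f_{\sigma_t}(H_D)$ and $cf_{\sigma_t}(H)$.

In either scheme, let $q_\sigma$ be the law of one run. Its weight $w$ and standardized weight $w^*$ satisfy

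$$w=\prod_{t=1}^n f_{\sigma_t}(G_{S_{t-1}}),\qquad w^*=w/p,\qquad \pi(d\mathbf z)=w^*\,q_\sigma(d\mathbf z). \tag{7}$$

From $M$ runs, we estimate $p$ and $\mu=E_\pi\varphi(\mathbf z)$ by

$$\hat p=\frac1M\sum_{i=1}^M w(i),\qquad \hat\mu=\frac{\sum_i w(i)\varphi(\mathbf z(i))}{\sum_i w(i)}.$$

Call the estimates *$\varepsilon$-accurate* if $|\hat p/p-1|\le\varepsilon$ and $|\hat\mu-\mu|\le\varepsilon$. The runs may share one random order or use independent ones. Probabilities below refer to the orders and the runs.

**THEOREM 1 (Sequential imputation).** *Use either scheme in a uniformly random order. Let $0\le\varphi\le1$ and $0<\varepsilon\le1$.*

(a) *$E\{(w^*)^{3/2}\}\le(\kappa B)^{1/2}$.*

(b) *With $M$ runs, the estimates fail to be $\varepsilon$-accurate with probability at most $17\{\kappa B/(M\varepsilon^3)\}^{1/2}$.*

(c) *Let $\tau\ge1$, and stop at the first $M$ for which $w(1)+\dots+w(M)\ge\tau\hat L$. With probability at least $1-51\{\kappa/(\tau\varepsilon^3)\}^{1/2}$, the estimates are $\varepsilon$-accurate and $M\le3\tau B$.*

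PROOF. Fix $\mathbf z$. Condition (2) is immediate for (5). For (6), adding $j$ to $S$ either creates a new term in the numerator or changes the term of one cell $D$. In the second case,

$$f_j(H_{D\cup\{j\}})=\frac{\int k_j^2\,dH_D}{\int k_j\,dH_D}\ge f_j(H_D),$$

so (2) holds again. By (7), $E\{(w^*)^{3/2}\}$ is the mean of $(w/p)^{1/2}$ when $\mathbf z\sim\pi$ and $\sigma$ is independent of $\mathbf z$. Lemma 1, applied for each $\mathbf z$, gives (a).

Next put

$$Y_m=\sum_{i\le m}\{w^*(i)-1\},\qquad Y_m'=\sum_{i\le m}w^*(i)\{\varphi(\mathbf z(i))-\mu\}.$$

Given the orders, these are sums of independent centered variables. For such variables, $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ [von Bahr and Esseen (1965)]. Also, $|w^*-1|^{3/2}\le(w^*)^{3/2}+1$. Part (a) and Doob's inequality now give

$$P\Bigl\{\max_{m\le M}\max(|Y_m|,|Y_m'|)>x\Bigr\}\le6M(\kappa B)^{1/2}x^{-3/2}. \tag{8}$$

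Taking $x=\varepsilon M/2$ proves (b).

For (c), apply (8) with $\lceil2\tau B\rceil\le3\tau B$ runs and $x=\varepsilon\tau B/2$. Outside the exceptional event, the standardized weights reach the total $\tau B$ within this number of runs. At the stopping time, $M\ge\tau B-x\ge\tau B/2$. Hence $|\hat p/p-1|\le x/M\le\varepsilon$ and $|\hat\mu-\mu|\le x/(\tau B)\le\varepsilon$. □

The rule in (c) uses neither $p$ nor an estimated variance. An upper bound for $\hat L$ is enough, and any trial distribution $G$ provides one:

$$\hat L\le L(G)\Bigl\{\sup_x\frac1n\sum_j \frac{k_j(x)}{f_j(G)}\Bigr\}^n .$$

REMARK. If the observations are an iid sample from any distribution, inside the model or not, their order is already uniform given the unordered sample. No shuffling is then needed.

### 3.2. Effective sample size and resampling

Liu measured efficiency by the effective sample size $M/\{1+\operatorname{var}(w^*)\}$. Lemma 2 bounds this quantity, and it also covers resampling.

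For the resampling version, divide the $n$ steps in advance into $k$ consecutive stages. Run $M$ particles in one common random order. After every stage but the last, resample them multinomially according to the weights acquired in that stage. Let $\hat p$ be the product of the $k$ average stage weights, and $\hat\mu$ the final weighted average of $\varphi$.

**THEOREM 2 (Variance).** *Suppose that the data have rank at most $A$, and put $W=e\binom{n+A-1}{n}B$. For either scheme in a uniformly random order,*

$$1+\operatorname{var}(w^*)\le W.$$

*For the resampling version with $k$ stages and any $|\varphi|\le1$,*

$$E(\hat p\hat\mu/p-\mu)^2\le kW/M .$$

PROOF. By (7), $E\{(w^*)^2\}$ is the mean of $w/p$ when $\mathbf z\sim\pi$ is independent of $\sigma$. Lemma 2 gives the first assertion.

For the second, fix $\sigma$ and use the expansion of Cérou, Del Moral and Guyader (2011). Let $w_s$ be the weight of stage $s$, and let $Q_s$ be the transition kernel of that stage multiplied by $w_s$. Let $\gamma_s$ be the weighted particle measure after stage $s$, scaled so that its mass is the product of the first $s$ average weights. Then $E\gamma_s=(E\gamma_{s-1})Q_s$, so $\gamma_k(\varphi)=\hat p\hat\mu$ has mean $p\mu$. Separating equal from unequal particle indices gives

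$$E\gamma_s^{\otimes2}=(E\gamma_{s-1}^{\otimes2})\{(1-M^{-1})\,Q_s\otimes Q_s+M^{-1}Q_s^*\}.$$

Here $Q_s^*$ moves the first copy by $Q_s$, replaces the second by a duplicate of the first, and multiplies by $w_s$ once more.

Expand the product over the stages. The term containing no $Q_s^*$ contributes at most $(p\mu)^2$ to $E\gamma_k(\varphi)^2$. The coefficients of the other terms sum to at most $k/M$. In each of those terms, bound $|\varphi|$ by 1.

The first copy then has measure $p\,\pi(d\mathbf z)$. The second contributes $w_s(\mathbf z)$ in a starred stage. Over a maximal stretch of unstarred stages, it contributes the predictive density of the observations in that stretch, given the observations and the part of $\mathbf z$ preceding the stretch. By the chain rule, its total contribution is $\prod_t f_{\sigma_t}(G_t)$, where $G_t$ is a conditional mean of $F$ determined by $\mathbf z$ and $\sigma_1,\dots,\sigma_{t-1}$. By Lemma 2, each term has average at most $p^2W$ over $\sigma$. □

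This proof uses no special property of the Dirichlet process.

### 3.3. Gibbs sampling

Escobar's sampler chooses $j$ uniformly and redraws $\zeta_j$ from the distribution proportional to $k_j(x)G_{[n]\setminus\{j\}}(dx)$, with $G_S$ as in (5). Let $E_j\varphi(\mathbf z)$ be the mean of $\varphi$ after this update, and put $D_j\varphi=\varphi-E_j\varphi$. The *relaxation time*, or inverse spectral gap, is the least $t_{\rm rel}$ such that

$$\operatorname{Var}_\pi\varphi\le t_{\rm rel}\,\frac1n\sum_{j=1}^n E_\pi(D_j\varphi)^2\qquad\text{for all bounded }\varphi. \tag{9}$$

MacEachern's sampler redraws the cell of $j$ given the partition of the other indices. Its relaxation time is defined in the same way.

**THEOREM 3 (Gibbs sampling).** *There is a constant $C_c$, depending only on $c$, such that both samplers satisfy*

$$t_{\rm rel}\le C_c\,n^{c+8}\,B(c/n).$$

The proof is a path argument in the manner of Jerrum and Sinclair (1989). Sequential imputation serves to bound the load that the paths place on each state.

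PROOF. For a function of the partition, the sum in (9) can only increase if we condition on the partition of the other indices instead of their values. It is therefore enough to treat Escobar's sampler.

Let $c'=c/n$, and let $\pi'$ be the posterior under weight $c'$. Take $\mathbf z\sim\pi$, $\mathbf z'\sim\pi'$ and $\sigma$ independently. Put $x=32\kappa(c')n^2$. Call $(\mathbf z,\sigma)$ *good* if

$$\prod_{t>m}f_{\sigma_t}(G_{S_{t-1}})\le x\prod_{t>m}\hat f_{\sigma_t}\qquad\text{for }m=0,\dots,n. \tag{10}$$

For every $\mathbf z$, Lemma 1 and Markov's inequality show that (10) fails with probability at most $n(2\kappa/x)^{1/2}\le1/4$. Define goodness of $\mathbf z'$ in the same way, using weight $c'$ and the reversed order. The event $\Omega$ that both are good has probability at least $1/2$ given any $(\mathbf z,\mathbf z')$.

Let $\mathbf u_m$ agree with $\mathbf z$ on $S_m$ and with $\mathbf z'$ elsewhere, so that $\mathbf u_0=\mathbf z'$ and $\mathbf u_n=\mathbf z$. We first bound the laws of these states on $\Omega$.

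Let $\mathscr M_c^S$ be $(c)_{|S|}$ times the prior law of $\mathbf z_S=(\zeta_j)_{j\in S}$. Fix $\sigma$ and $m$, and write $S=S_m$ and $T=[n]\setminus S$. Imputing the coordinates in $T$ sequentially gives the identity

$$\pi(d\mathbf z)=\frac{\prod_{j\in S}k_j(\zeta_j)\,\mathscr M_c^S(d\mathbf z_S)}{(c)_m\,p_c}\;q_\sigma(d\mathbf z_T\mid\mathbf z_S)\prod_{t>m}f_{\sigma_t}(G_{S_{t-1}}).$$

On the good event, the last product is at most $x\prod_{j\in T}\hat f_j$. After this replacement, $q_\sigma$ integrates to at most 1. The same reasoning bounds the law of $\mathbf z_T'$, with the factor $x\prod_{j\in S}\hat f_j$. The two factors multiply to $x^2\hat L$. Averaging over $\sigma$ and summing over $m$, we obtain

$$\sum_{m=0}^nP(\mathbf u_m\in d\mathbf u,\ \Omega)\le\frac{x^2\hat L\,\Theta}{p_c\,p_{c'}\,(c)_n}\prod_j k_j(u_j)\sum_{S\subset[n]}(\mathscr M_c^S\otimes\mathscr M_{c'}^{[n]\setminus S})(d\mathbf u),$$

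where

$$\Theta=\max_m\frac{(c)_n}{\binom nm(c)_m(c')_{n-m}} .$$

By Lemma 2 of Lo (1984), $\mathscr M_c^S$ is a sum over the partitions of $S$, in which a cell $D$ has the factor $c(|D|-1)!$ and one common value drawn from $H$. Assigning each cell either to $S$ or to its complement shows that

$$\sum_S\mathscr M_c^S\otimes\mathscr M_{c'}^{[n]\setminus S}=\mathscr M_{c+c'}^{[n]}\le(1+1/n)^n\mathscr M_c^{[n]}.$$

Consequently,

$$\sum_{m=0}^nP(\mathbf u_m\in d\mathbf u,\ \Omega)\le e\,x^2\,\Theta\,B(c')\,\pi(d\mathbf u). \tag{11}$$

Now let $a$ be a median of $\varphi$ under $\pi'$. For each $\mathbf z$, we have $|\varphi(\mathbf z)-\varphi(\mathbf z')|\ge|\varphi(\mathbf z)-a|$ with probability at least $1/2$. Thus

$$\operatorname{Var}_\pi\varphi\le E_\pi(\varphi-a)^2\le4E[\{\varphi(\mathbf z)-\varphi(\mathbf z')\}^2;\ \Omega].$$

The states $\mathbf u_t$ and $\mathbf u_{t-1}$ differ only at $\sigma_t$, so $E_{\sigma_t}\varphi$ has the same value at both. Hence

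$$\{\varphi(\mathbf z)-\varphi(\mathbf z')\}^2=\Bigl[\sum_{t=1}^n\{D_{\sigma_t}\varphi(\mathbf u_t)-D_{\sigma_t}\varphi(\mathbf u_{t-1})\}\Bigr]^2\le2n\sum_{m=0}^n\sum_{j=1}^n\{D_j\varphi(\mathbf u_m)\}^2 .$$

With (11), this gives $t_{\rm rel}\le8e\,n^2x^2\Theta B(c')$.

It remains to bound $x$ and $\Theta$. Since $\kappa(c/n)$ is bounded in $n$, we have $x=O(n^2)$. The sequence $(c)_m/m!$ is monotone in $m$, and $(c')_m/m!\ge\min(1,c/n^2)$ for $m\le n$. Therefore

$$\Theta\le\max\{1,(c)_n/n!\}\max\{1,n^2/c\}=O(n^{c+2}).\qquad\square$$

The power of $n$ is not sharp. Without data, $B\equiv1$, and Theorem 6 of Liu (1996) gives a regeneration time of order $n^2$ for $c=1$.

## 4. Binomial and normal data

### 4.1. The size of the likelihood ratio

The ratio $B$ is small whenever a distribution with few spikes fits nearly as well as the NPMLE. The termwise comparison below is of the kind used for universal portfolios by Cover and Ordentlich (1996).

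**LEMMA 3 (Spikes).** *Let $G=\sum_{r=1}^Kg_r\delta_{x_r}$. Suppose that $\rho>0$ satisfies*

$$\int\prod_{j\in D}k_j\,dH\ge\rho\prod_{j\in D}k_j(x_r)\qquad\text{for all }r\text{ and all }D\subset[n].$$

*Then*

$$\frac{L(G)}{p_c}\le K!\,\frac{(c)_n}{n!}\max\Bigl\{1,\frac n{c\rho}\Bigr\}^K .$$

PROOF. Expand $L(G)$ over labelings. A labeling with counts $n_r$ has coefficient $\prod_r g_r^{n_r}\le\prod_r n_r!/n!$, because multinomial probabilities are at most 1. It induces a partition with at most $K$ cells, and each partition arises at most $K!$ times. Compare with the term of that partition in Lo's formula

$$p_c=\frac1{(c)_n}\sum_{\text{partitions}}\ \prod_D c\,(|D|-1)!\int\prod_{j\in D}k_j\,dH,$$

using $(|D|-1)!\ge|D|!/n$. □

**THEOREM 4 (Every data set).** *Consider either of the following models.*

(a) *The kernel is binomial with $l_j\le l$ trials, where $l\ge1$, and $H=\mathrm{Beta}(a,b)$. Put $\Gamma=l\log(nl)$.*

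(b) *The kernel is $N(x,I_d)$, the shape $H$ is a nonsingular normal distribution, and all observations lie in $[-R,R]^d$. Put $\Gamma=(R^2+\log n)^{d+1}$.*

*There is a constant $C$, depending only on $c$, $H$ and the dimension, such that for every data set $B(c)$, $B(c/n)$, the variance bound $W$ of Theorem 2 and the relaxation times of Theorem 3 are all at most $e^{C\Gamma}$.*

PROOF. (a) Multiplying $k_j$ by $\{x+(1-x)\}^{l-l_j}$ writes it as a nonnegative combination of the functions $x^r(1-x)^{l-r}$. Thus we may take $A=l+1$.

The likelihood depends only on the first $l$ moments. By Gaussian quadrature, it has a maximizer with at most $K=\lfloor l/2\rfloor+1$ spikes. Put $\varepsilon=1/(2nl)$. On the interval $(1-\varepsilon)x_r+[0,\varepsilon]$, we have $k_j(x)\ge(1-\varepsilon)^lk_j(x_r)$. This interval has $H$-measure at least a constant times $\varepsilon^{\max(a,b,1)}$. Lemma 3 therefore applies with $\log(1/\rho)=O(\log(nl))$, at both weights $c$ and $c/n$.

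(b) Scale the kernel so that $k_j^*=1$, and define $h>0$ by $e^{-h^2/2}=1/(2n^2)$. Outside $[-R-h,R+h]^d$, approximate each $k_j$ by zero. Inside, translate this cube to the positive orthant and truncate, in each coordinate, the nonnegative series

$$e^{-(x-y)^2/2}=e^{-x^2/2}e^{-y^2/2}\sum_{i\ge0}(xy)^i/i! .$$

Since $xy\le4(R+h)^2$, keeping $O(R^2+\log n)$ terms per coordinate approximates $k_j$ from below within $1/(2n^2)$. Adding the constant $1/(2n^2)$ gives (4) with $A=O((R^2+\log n)^d)$.

Projection onto $[-R,R]^d$ does not decrease any $k_j$, so there is an NPMLE on that cube. By Carathéodory's theorem, some $G$ with at most $A+1$ spikes in the cube gives the same integrals to all the $u_r$. Then $f_j(G)\ge\hat f_j-n^{-2}\ge(1-1/n)\hat f_j$, and so $L(G)\ge\hat L/4$. Within distance $1/\{n(1+R)\}$ of a spike, each $\log k_j$ changes by $O(1/n)$. Lemma 3 therefore applies with $\log(1/\rho)=O(R^2+\log n)$.

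In both cases $\binom{n+A-1}{n}\le(n+1)^A$, and Theorems 2 and 3 complete the proof. □

For fixed $l$, the binomial bounds are polynomial in $n$. They allow unequal numbers of trials, a mixing distribution that is not identified, and a histogram that no mixture can fit.

In this model every partition has posterior probability at least $\pi_{\min}=\exp\{-O(nl+n\log n)\}$. A random scan Gibbs sampler has nonnegative spectrum, so its total variation mixing time is at most $\lceil t_{\rm rel}\log(4/\pi_{\min})\rceil$ [Levin and Peres (2017), Chapter 12]. For fixed $l$, MacEachern's sampler thus mixes in polynomial time from every starting partition.

### 4.2. Lower bounds for sequential imputation

This subsection concerns the original scheme. We first show that the assumption on the order cannot be dropped, even for data that fit the model.

**THEOREM 5 (Sorted data).** *Fix $c$, $H=\mathrm{Beta}(a,b)$ and a common number $l\ge3$ of trials. Suppose that the histograms of the data converge to a binomial mixture whose mixing distribution has infinite support. Process the observations in increasing order. There are $\gamma>0$ and events $\Omega_n$ such that*

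$$\pi(\Omega_n)\to1,\qquad q_\sigma(\Omega_n)\le e^{-\gamma n}\quad\text{for large }n .$$

*In particular, $\hat p/p\to0$ in probability if $M\le e^{\gamma n/2}$.*

Next, the dependence on $B$ in Theorem 1(a) is best possible. Let $H$ be uniform on $[0,1]$ and $c=1/n$. Take $n$ disjoint intervals of length $(1-\delta)/n$, and let $k_j$ be the indicator of the complement of the $j$th. As $n\to\infty$, the prior has a single cluster with probability tending to 1, so $B\to1/\delta$, while $\kappa\to e$. With probability tending to $\delta$, a run starts outside all the intervals, keeps that value, and has weight $1-o(1)$. Hence $E\{(w^*)^{3/2}\}\ge(1-o(1))B^{1/2}$.

There is also a two-sided comparison with sampling from the prior, valid for each data set. It uses the entropy criterion, which Liu mentioned and Chatterjee and Diaconis (2018) related to the logarithm of the required sample size. The values of this criterion for the two methods are

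$$\mathscr K_{\rm seq}=E_\pi E_\sigma\log(w/p),\qquad \mathscr K_{\rm prior}=E_\pi\log\{L(F)/p\}\le\log B .$$

Let $p(y_j\mid\mathbf y_{[-j]})$ be the predictive density of $y_j$ given the other observations, and put

$$\bar s=\frac1n\sum_{j=1}^n\frac{k_j^*}{p(y_j\mid\mathbf y_{[-j]})},\qquad \Lambda=1+\log\max_j\frac{(c+n)k_j^*}{c\,f_j(H)} .$$

**THEOREM 6 (Entropy).** *For every data set,*

$$|\mathscr K_{\rm seq}-\mathscr K_{\rm prior}|\le(5+c)\,\bar s\,\Lambda .$$

For instance, take a normal kernel, with the data and $H$ confined to a fixed cube. Then $\bar s=O(1)$ and $\Lambda=O(\log n)$ for fixed $c$. By the entropy criterion, the costs of the two methods differ by at most a polynomial factor on every such data set.

Finally, we examine the degree of the polynomial for typical binomial data. Let $k(y\mid x)$ be the $\mathrm{Bin}(l,x)$ probability, and define

$$f_F(y)=\int k(y\mid x)\,F(dx),\qquad \chi^2(F)=\sum_y\frac{\int k(y\mid x)^2F(dx)}{f_F(y)}-1,\qquad s_l=\sum_y\sup_xk(y\mid x).$$

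Then $\chi^2(F)\le s_l-1$, and $s_l=O(\sqrt l)$ by Stirling's formula.

**PROPOSITION 1 (Degree).** *Fix $c$, $H=\mathrm{Beta}(a,b)$ and $l\ge1$, and generate $(F,\mathbf z,\mathbf y)$ from the model with $l$ trials per observation. Then*

$$\log B=\frac l2\log n+O_P(1),\qquad \log w^*(\mathbf z)=\frac{l-\chi^2(F)}2\log n+O_P(\sqrt{\log n}).$$

*With $M=\lceil n^s\rceil$ runs, $\hat p/p$ tends in probability to 1 if $s>l/2$, and to 0 if $0\le s<(l+1-s_l)/2$.*

For large $l$, Theorem 1 thus gives the correct degree up to a factor $1-O(l^{-1/2})$. With nine trials, as in Liu's tack data, the degree lies between 2.77 and 4.5. We do not know whether $E\{(w^*)^2\}\le C_cB$ holds for all kernels. Such a bound would remove the rank from the first part of Theorem 2.

## APPENDIX

PROOF OF THEOREM 5. Let $f_{F_0}$ be the limiting histogram. For $\varepsilon>0$, Theorem 4 gives

$$\pi\{L(F)\le e^{-\varepsilon n}\hat L\}\le Be^{-\varepsilon n}\to0 .$$

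Since $\hat L\ge L(F_0)$, Pinsker's inequality shows that $f_F\to f_{F_0}$ in posterior probability.

Put $u(x)=(1-x)^l$, and let $F^u$ be the distribution proportional to $u\,dF$. If $f_F=f_{F_0}$, then $F^u$ is not a point mass. Otherwise $F$ would be carried by a set $\{x_0,1\}$, and the cubic $(1-x)(x-x_0)^2$ would have integral zero under $F$, hence under $F_0$. By compactness, there is a $v>0$ such that $u$ has variance at least $v$ under $F^u$ whenever $f_F$ is close enough to $f_{F_0}$.

The first $n_0$ observations are the zeros, and $n_0/n\to f_{F_0}(0)>0$. Let $U_t=u(\zeta_{\sigma_t})$, and let $\bar U_t$ and $v_t$ be the empirical mean and variance of $U_1,\dots,U_t$. With $h=\lfloor n_0/2\rfloor$, define

$$\Omega_n=\Bigl\{v_t\ge v/2\text{ for }h\le t<n_0,\quad\sum_{t=h}^{n_0-1}(U_{t+1}-\bar U_t)\le vn_0/16\Bigr\}.$$

Under the posterior and given $F$, the first $n_0$ latent values are iid from $F^u$. Hoeffding's inequality and a union bound give $\pi(\Omega_n)\to1$.

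Under $q_\sigma$, the conditional mean of $U_{t+1}$ is

$$\frac{\int u^2\,dG_{S_t}}{\int u\,dG_{S_t}}\ge\int u\,dG_{S_t}+\operatorname{Var}_{G_{S_t}}(u)\ge\bar U_t+v_t-O(1/t).$$

On $\Omega_n$, this is at least $\bar U_t+v/4$ for $h\le t<n_0$ and large $n$. The centered increments over this range must then sum to at most $-vn_0/16$. Azuma's inequality gives $q_\sigma(\Omega_n)\le e^{-\gamma n}$.

If $M\le e^{\gamma n/2}$, then with probability tending to 1 no run falls in $\Omega_n$. The runs outside $\Omega_n$ contribute $1-\pi(\Omega_n)\to0$ to the mean of $\hat p/p$. □

PROOF OF THEOREM 6. Put $g_j=f_j(G_{[n]\setminus\{j\}})$ and $\delta_j=k_j^*/\{(c+n-1)g_j\}$. The law of $\mathbf z_{[-j]}$ given $\mathbf y$ is its law given $\mathbf y_{[-j]}$, tilted by $g_j$. Hence $E_\pi(1/g_j)=1/p(y_j\mid\mathbf y_{[-j]})$, and so $\sum_jE_\pi\delta_j\le2\bar s$.

Given $\mathbf z_{[-j]}$ and $\mathbf y$, the law of $F$ is $\mathscr D(cH+\sum_{i\ne j}\delta_{\zeta_i})$ tilted by $f_j(F)$. Before tilting, $f_j(F)$ has mean $g_j$ and variance at most $k_j^*g_j/(c+n)$. By Jensen's inequality, the tilted mean of $\log f_j(F)$ lies between $\log g_j$ and $\log g_j+\log(1+\delta_j)$. Thus

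$$0\le E_\pi\log L(F)-\sum_jE_\pi\log g_j\le2\bar s. \tag{12}$$

For the upper bound on $\mathscr K_{\rm seq}$, condition on $\mathbf z$ and on $\sigma_t=j$. The mean of $f_j(G_{S_{t-1}})$ is then

$$\frac{cf_j(H)+\frac{t-1}{n-1}\sum_{i\ne j}k_j(\zeta_i)}{c+t-1}\le g_j+\frac{c\,k_j^*}{c+t-1}.$$

Apply Jensen's inequality, average over $j$ and sum over $t$. This gives

$$E_\pi E_\sigma\log w-\sum_jE_\pi\log g_j\le\bar s\sum_{t=1}^n\frac c{c+t-1}\le(1+c)\bar s\Lambda. \tag{13}$$

For the lower bound, fix $\mathbf z$ and $j$, and put

$$\lambda_0=\frac{cf_j(H)}{(c+n-1)g_j},\qquad\lambda_i=\frac{k_j(\zeta_i)}{(c+n-1)g_j}\quad(i\ne j).$$

These numbers sum to 1, and $\lambda_i\le\delta_j$ for $i\ge1$. Let $Z_j=\lambda_0+\sum_{i\ne j}\lambda_i1\{i\text{ precedes }j\}$. Then

$$\log w=\sum_j\log g_j+\sum_j\log Z_j+\log\frac{(c+n-1)^n}{(c)_n}. \tag{14}$$

We claim that $E_\sigma\log Z_j\ge-1-\delta_j\Lambda$. We may assume $\lambda_0<1$. Put $N=\lfloor(1-\lambda_0)/\delta_j\rfloor$, and suppose first that $N\ge1$. The vector $(\lambda_i)_{i\ge1,\,i\ne j}$ is majorized by a vector with $N$ entries $(1-\lambda_0)/N$ and the rest zero. The function $E_\sigma\log Z_j$ is symmetric and concave in this vector, so the replacement can only decrease it. Among $N$ given indices, the number preceding $j$ is uniform on $\{0,\dots,N\}$. Hence

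$$E_\sigma\log Z_j\ge\frac{\log\lambda_0+\log(N!/N^N)}{N+1}\ge-1-\frac{\log(1/\lambda_0)}{N+1}.$$

The last bound is also true when $N=0$, since $Z_j\ge\lambda_0$. Now $1/(N+1)\le\delta_j/(1-\lambda_0)$ and

$$\frac{\log(1/\lambda_0)}{1-\lambda_0}\le1+\log(1/\lambda_0)\le\Lambda,$$

which proves the claim.

Comparison with an integral shows that the last term of (14) is at least $n-1-c\Lambda$. The left-hand side of (13) is therefore at least $-2\bar s\Lambda-1-c\Lambda$. Combining this with (12) and (13), and using $\bar s\ge1$ and $\Lambda\ge1$, proves the theorem. □

PROOF OF PROPOSITION 1. The two calculations follow those of Rissanen (1984) for mixture codes and of Grünwald and de Rooij (2005) for plug-in codes.

The vector $f_F$ has a density on the $l$-dimensional simplex. To see this, use the stick-breaking construction of $F$. Condition on the first $l+1$ locations, on the sum of their weights, and on the rest of $F$. The first $l$ weights then have a joint density, and $f_F$ is an injective affine function of them.

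Let $P_n(\nu)$ be the marginal probability of a histogram $\nu$, and let $\nu_n$ be the observed histogram. There are at most $(n+1)^l$ histograms, so $n^lP_n(\nu_n)$ is bounded away from zero in probability. At most $n^l/K$ histograms have $P_n(\nu)>Kn^{-l}$, and each multinomial probability has integral $n!/(n+l)!\le n^{-l}$ over the simplex. Truncating the density of $f_F$ shows that, for any $\varepsilon>0$, these histograms have total probability at most $\varepsilon+C_\varepsilon/K$. Hence $\log P_n(\nu_n)=-l\log n+O_P(1)$.

Let $L_0=\prod_y\nu_n(y)^{n\nu_n(y)}$. Stirling's formula now gives $\log(L_0/p)=(l/2)\log n+O_P(1)$. Moreover, $L(F)\le\hat L\le L_0$ and $\log\{L_0/L(F)\}=O_P(1)$. This proves the assertion about $B$, and the same assertion about $L(F)/p$.

Next condition on $F$, so that the pairs $(\zeta_t,y_t)$ are iid. By exchangeability we may use their natural order. The functions $X_t=k(\cdot\mid\zeta_t)/f_F-1$ are iid, bounded and centered in $L^2(f_F)$, with $E\|X_t\|^2=\chi^2(F)$. Put $Y_t=X_1+\dots+X_t$ and

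$$\Delta_t=f_{G_{S_t}}/f_F-1=\{Y_t+O(1)\}/(c+t).$$

Then $\Delta_t\to0$ almost surely and $E\|\Delta_t\|^4=O(t^{-2})$. Taylor's formula gives

$$\log\frac w{L(F)}=\sum_{t<n}\Delta_t(y_{t+1})-\frac12\sum_{t<n}\Delta_t(y_{t+1})^2+O_P(1).$$

The first sum is a martingale with variance $O(\log n)$. The second differs from $\sum_{t<n}\|\Delta_t\|^2$ by a martingale of bounded variance, and hence from $\sum_{1\le t<n}\|Y_t\|^2/t^2$ by $O_P(1)$. This last sum has mean $\chi^2(F)\log n+O(1)$. Its variance is $O(\log n)$, because

$$\operatorname{Cov}(\|Y_r\|^2,\|Y_t\|^2)=\operatorname{Var}\|Y_r\|^2=O(r^2)\qquad\text{for }r\le t.$$

This proves the assertion about $w^*$.

For $s>l/2$, apply Theorem 1(b). For the other direction, choose $s<s'<(l+1-s_l)/2$. Since $Ew^*=1$, the probability that some run has $w^*>n^{s'}$ is at most $Mn^{-s'}\to0$. The remaining runs contribute to the mean of $\hat p/p$ the probability that $w^*(\mathbf z)\le n^{s'}$ for a posterior draw $\mathbf z$. This tends to zero, since $\chi^2(F)\le s_l-1$. □

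## REFERENCES

ALIMOHAMMADI, Y., DIACONIS, P., ROGHANI, M. and SABERI, A. (2023). Sequential importance sampling for estimating expectations over the space of perfect matchings. *Ann. Appl. Probab.* **33** 999–1033.

AS­COLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

CARVALHO, C. M., LOPES, H. F., POLSON, N. G. and TADDY, M. A. (2010). Particle learning for general mixtures. *Bayesian Anal.* **5** 709–740.

CÉROU, F., DEL MORAL, P. and GUYADER, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 629–649.

CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

CHOPIN, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32** 2385–2411.

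CHOPIN, N., IACOBUCCI, A., MARIN, J.-M., MENGERSEN, K., ROBERT, C. P., RYDER, R. and SCHÄFER, C. (2010). On particle learning. arXiv:1006.0554.

COVER, T. M. and ORDENTLICH, E. (1996). Universal portfolios with side information. *IEEE Trans. Inform. Theory* **42** 348–363.

DONALD, E. and SWANSON, J. (2025). Conditional distributions for the nested Dirichlet process via sequential imputation. arXiv:2505.00451.

ESCOBAR, M. D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* **89** 268–277.

FEARNHEAD, P. (2004). Particle filters for mixture models with an unknown number of components. *Statist. Comput.* **14** 11–21.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FRANZOLINI, B. and GAFFI, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

GRÜNWALD, P. and DE ROOIJ, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. In *Proc. 18th Conference on Learning Theory* 652–667. Springer, Berlin.

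JERRUM, M. and SINCLAIR, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18** 1149–1178.

KHARE, K. and ZHOU, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.* **19** 737–777.

KONG, A., LIU, J. S. and WONG, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* **89** 278–288.

LAIRD, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *J. Amer. Statist. Assoc.* **73** 805–811.

LEVIN, D. A. and PERES, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence, RI.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

LIU, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.* **24** 911–930.

LO, A. Y. (1984). On a class of Bayesian nonparametric estimates. I. Density estimates. *Ann. Statist.* **12** 351–357.

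LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

MACEACHERN, S. N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Comm. Statist. Simulation Comput.* **23** 727–741.

MACEACHERN, S. N., CLYDE, M. and LIU, J. S. (1999). Sequential importance sampling for nonparametric Bayes models: The next generation. *Canad. J. Statist.* **27** 251–267.

PETRONE, S., ROBERTS, G. O. and ROSENTHAL, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East J. Theor. Statist.* **3** 213–225.

RISSANEN, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

TOSH, C. and DASGUPTA, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proc. 31st International Conference on Machine Learning*.

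VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
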